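# APPROXIMATE OPTIMALITY CONDITIONS FOR VECTOR GAMES ON BOUNDED CONVEX SETS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many players choose points in bounded closed convex subsets of Banach spaces, none a singleton. Each compares the values of a common vector objective by means of a proper ordering cone with nonempty interior. We determine when every Lipschitz objective has approximately stationary points, in terms of Clarke subdifferentials and normal cones. This happens exactly when all the sets are compact, or when a single nonzero functional is positive for each player with a noncompact set and, up to sign, for every other player. In particular, all Lipschitz minimax problems on two such sets have approximately stationary points if and only if one of the sets is compact. For all two-person Lipschitz games to have them, both sets must be compact. In Hilbert spaces the counterexamples are infinitely differentiable with bounded derivatives. As an application, we characterize compactness of a bounded closed convex set by a separation property.

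**1. Introduction.** Many optimality conditions in infinite dimensions rest on one consequence of Ekeland's principle [10]: *if a continuously differentiable function on a Banach space is bounded below, then its derivative takes arbitrarily small values.* No compactness is required, and the infimum need not be attained. The same mechanism yields the extremal principle [14] and the unified separation theorem of Zheng and Ng [18], which was later refined in [4], [8]. Chou, Ng, and Pang [5] obtained a constrained nonsmooth form of the fact above, and Zheng and Ng carried it over to vector optimization. We write $K^+$ for the dual cone of $K$.

THEOREM A ([18, Theorem 4.9 and its proof]). *Let $A$ be a nonempty closed subset of a Banach space $X$, let $K$ be a closed convex pointed cone in a Banach space $Y$, and let $y^*\in\operatorname{int}K^+$. If $\Phi:X\to Y$ is locally Lipschitz and $K$-bounded below on $A$, then for each $\varepsilon>0$ there is an $\varepsilon$-Pareto solution $x\in A$ with*
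$$d\big(0,\partial(y^*\circ\Phi)(x)+N_c(A,x)\big)<\varepsilon .$$

These results concern a single decision maker. Minimax problems, nonconvex games [15], and games with vector payoffs [16] involve several. Their first-order conditions are usually solved by a fixed point theorem, which requires compactness. Our aim is to find exactly when the approximate multiplier rule of Theorem A survives in this setting.

Let $X_1,\dots,X_n,Y$ be real Banach spaces and $X=X_1\times\dots\times X_n$. Our standing assumption is the following.

**(H)** Each $C_i\subset X_i$ is bounded, closed, and convex and has more than one point. Each $K_i\neq Y$ is a closed convex cone in $Y$ with nonempty interior.

Player $i$ chooses $x_i\in C_i$ and wants the value of $\Phi:X\to Y$ to be small in the order given by $K_i$. The cones need not be pointed, so separate scalar or vector costs are covered by taking $Y$ to be a product. Let $\partial_i f(x)$ be the set of $i$th components of the Clarke subgradients of $f$ at $x$. We call $x\in C:=C_1\times\dots\times C_n$ an *$\varepsilon$-stationary point* if there are $y_i^*\in K_i^+$ of norm one such that
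$$d\big(0,\partial_i(y_i^*\circ\Phi)(x)+N(C_i,x_i)\big)<\varepsilon\qquad(i=1,\dots,n).\tag{1.1}$$
Each player may use any multiplier, and the multipliers may depend on $x$.

Our main result, Theorem 4.1, is this: *under* (H), *every Lipschitz $\Phi$ has $\varepsilon$-stationary points for all $\varepsilon>0$ if and only if either all the $C_i$ are compact, or there is $y^*\in Y^*\setminus\{0\}$ such that*
$$y^*\in K_i^+\ \text{ if $C_i$ is not compact},\qquad y^*\in K_i^+\cup(-K_i^+)\ \text{ if $C_i$ is compact}.\tag{1.2}$$
Thus a problem of minimization needs no compact set, a minimax problem needs one, and a general game needs all of them. When no $C_i$ is compact, (1.2) is the separation condition $0\notin\operatorname{int}K_1+\dots+\operatorname{int}K_n$.

Sufficiency is proved by combining descent with Schauder's theorem, in the manner of Clarke and Ledyaev [7]. The contribution of this paper is necessity. The closest earlier theorem known to us is that of Lin and Sternfeld [13]: every noncompact closed convex set has a Lipschitz self-map without approximate fixed points. It does not decide our question, because (1.1) is built from gradients and is approximately solvable on every set when $n=1$. We must construct counterexamples for zero-sum games on an arbitrary pair of noncompact sets, for games in which one player controls only an interval, and for all choices of multipliers at once.

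In finite dimensions stationary points always exist, but for minimax problems they are hard to compute [2], [3]. From the reduction of Bernasconi and Castiglioni [2] we borrow the idea of using many copies of a variable with different regularizing weights, one of which cancels an unwanted feedback term. Lemma 3.1 is in the spirit of the circuits of [9]. Theorem 3.3 uses Klee's idea [11] of sending a solution to infinity along a path inside a bounded set.

Section 3 contains the constructions and section 4 proves the main theorem. Section 5 applies the constructions to the separation of a closed set from a convex set.

**2. Preliminaries.** For a locally Lipschitz $f$, we denote by $f^\circ(x;h)$ and $\partial f(x)$ the Clarke directional derivative and subdifferential. We write $N_c$ for the Clarke normal cone, and $N$ when the set is convex. We use the following facts from [6, Chapter 2].

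- $f^\circ$ is upper semicontinuous in $(x,h)$, and $f^\circ(x;\cdot)$ is the support function of the weak\* compact convex set $\partial f(x)$.
- $\partial(f+g)\subset\partial f+\partial g$, and $\partial(f\circ Q)(x)\subset Q'(x)^*\partial f(Q(x))$ if $Q$ is of class $C^1$.

Finite products carry the maximum norm.

For a countable set $I$, let $\|\cdot\|$ and $|\cdot|$ be the norms of $\ell_\infty(I)$ and $\ell_2(I)$, and let $e_l$ be the unit vectors. We often omit $I$. For $\xi\in\ell_\infty^*$ put $\hat\xi=(\langle\xi,e_l\rangle)_l$. Measurability on $\ell_\infty$ refers to the $\sigma$-algebra generated by the coordinates.

We call $\phi:\ell_\infty\to\mathbb R$ *tame* if it is Lipschitz and the functions $h\mapsto\phi(x+h)$ are $C^\infty$ on $\ell_2$, with each derivative of positive order bounded independently of $x$ and $h$. Write $D_l\phi$ for the partial derivatives and $\nabla\phi=(D_l\phi)_l$. Each $D_l\phi$ is a uniform limit of difference quotients, hence continuous. Therefore
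$$\hat\xi=\nabla\phi(x)\qquad\forall\,\xi\in\partial\phi(x).\tag{2.1}$$

A family is *uniformly tame* if all these bounds are common to its members. It is *sparse* if, for some $m$, every point has a neighborhood on which all but at most $m$ members vanish. Products of bounded tame functions are tame, and so is the sum of a sparse uniformly tame family.

Fix two $C^\infty$ functions on $\mathbb R$. The first, $\theta$, is nondecreasing, equal to $0$ on $(-\infty,0]$, and equal to $1$ on $[1,\infty)$. The second, $\kappa$, is the identity on $[-5,5]$, and $\kappa'$ has compact support and values in $[0,1]$.

The first lemma uses the differentiability of product measures along $\ell_2$, which goes back to Shepp [17].

LEMMA 2.1. *For each $\rho>0$ there is a probability measure $\nu$ on $[-\rho,\rho]^I$ such that, for every measurable $L$-Lipschitz $\phi$, the function $(\phi*\nu)(x)=\int\phi(x+z)\,d\nu(z)$ is tame and $L$-Lipschitz. Its derivative bounds depend only on $L$ and $\rho$.*

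*Consequently, if $\phi\ge0$ and $\eta>0$, there is a tame $L$-Lipschitz $\tilde\phi$ with $(\phi-\eta)_+\le\tilde\phi\le\phi$ that vanishes within distance $\eta/(4L)$ of every zero of $\phi$. Its derivative bounds depend only on $L$ and $\eta$.*

*Proof.* Take a smooth $\omega$ supported in $[-1,1]$ with $\int\omega^2=1$. Let $\nu_a$ be the product of copies of the measure with density $p_a(t)=a^{-1}\omega(t/a)^2$. Under $\nu_a$, the variables $p_a'(z_l)/p_a(z_l)$ are independent and centered, with variance at most $c^2/a^2$, where $c^2=4\int(\omega')^2$.

Put $\Delta_hg=g(\cdot+h)-g$. If $g$ is bounded, measurable, and Lipschitz, then differentiating the density and applying the Cauchy–Schwarz inequality gives
$$\sup|\Delta_h(g*\nu_a)|\le (c/a)\,|h|\sup|g|.$$
This holds first for finitely supported $h$ and then, by continuity, for all $h\in\ell_2$.

Let $\nu$ be the convolution of the measures $\nu_{a_j}$, where $a_j=2^{-j}\rho$ and $j\ge1$. Differences commute with convolutions, and $\sup|\Delta_h\phi|\le L|h|$. Hence
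$$\sup|\Delta_{h_0}\cdots\Delta_{h_k}(\phi*\nu)|\le L|h_0|\prod_{j=1}^k(c/a_j)|h_j| .$$
On each finite-dimensional affine subspace with directions in $\ell_2$, all distributional derivatives of positive order are therefore bounded, with bounds independent of the subspace. So $\phi*\nu$ is smooth there, and Taylor's formula gives tameness.

For the last assertion, take $\tilde\phi=(\phi-\eta/2)_+*\nu$ with $\rho=\eta/(4L)$. □

LEMMA 2.2. *There are $\delta_0>0$, $m\in\mathbb N$, and measurable functions $S_k:\ell_\infty(\mathbb N)\to[0,1]$ with a common Lipschitz constant such that, for every $w$, at most $m$ of the $S_k(w)$ are nonzero and*
$$\sum_kS_k(w)\le1,\qquad \|w-S(w)\|\ge3\delta_0 .$$

*Proof.* The set $\Delta=\{a\in c_0:a\ge0,\ \sum a_k\le1\}$ is closed, convex, and not compact. By the theorem of [13] quoted in section 1, there is a Lipschitz map $S^0:\Delta\to\Delta$ with $8\delta_0:=\inf_\Delta\|a-S^0a\|>0$.

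Let $t(w)$ be the least $t\ge0$ with $\sum_k(w_k-t)_+\le1$. This function is measurable and $1$-Lipschitz. So $\pi(w)=((w_k-t(w))_+)_k$ is a $2$-Lipschitz retraction onto $\Delta$, and it is measurable because $c_0$ is separable. We have
$$\|w-S^0\pi w\|\ge\tfrac12\|\pi w-S^0\pi w\|\ge4\delta_0.$$
Take $S_k(w)=((S^0\pi w)_k-\delta_0)_+$ and $m\ge1/\delta_0$. □

LEMMA 2.3. *Let $C$ be a noncompact bounded closed convex subset of a Banach space $X$. There are $c_0,c_1,\ldots\in C$ and a bounded sequence $(x_k^*)$ in $X^*$ with $\langle x_k^*,c_l-c_0\rangle=\delta_{kl}$ for $k,l\ge1$. If $X$ is a Hilbert space, then $x\mapsto(\langle x_k^*,x\rangle)_k$ can be taken to be bounded into $\ell_2$.*

*Proof.* Take a sequence $(c_l)$ in $C$ with no norm convergent subsequence. If it has a weakly convergent subsequence, pass to it and let $c_0$ be its limit. Otherwise take any $c_0\in C$.

After finitely many terms are dropped, $(c_l-c_0)$ is bounded away from zero, and it is either weakly null or not relatively weakly compact. In both cases it has a basic subsequence [1, Theorem 1.5.6]. Extend the coefficient functionals by the Hahn–Banach theorem.

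In a Hilbert space the subsequence can be chosen equivalent to an orthonormal sequence, and the functionals can be extended by orthogonal projection. □

Using the functionals $R(x_{2k}^*-x_{2k-1}^*)$, we obtain for every countable $I$ and every $R>0$ a continuous affine map
$$Q:X\to\ell_\infty(I)\quad\text{with}\quad \pm Re_l\in Q(C)\quad\forall\,l\in I.\tag{2.2}$$
If $X$ is a Hilbert space, $Q$ is continuous into $\ell_2(I)$. If $I$ is a singleton, such a map exists for every $C$ with more than one point.

The next lemma provides a Lipschitz substitute for $|x|^2/2$.

LEMMA 2.4. *Let $R\ge2L>0$. There is a convex, tame, $R$-Lipschitz function $\Psi:\ell_\infty\to[0,\infty)$ with $\Psi(0)\le1$ such that*
$$R\|\hat\xi+\hat\eta\|+\langle\xi+\eta,x\rangle\ \ge\ \frac R2\|x+\hat\eta\|-L^2-2\tag{2.3}$$
*for all $x\in\ell_\infty$, all $\xi\in\partial\Psi(x)$, and all $\eta\in\ell_\infty^*$ with $\|\eta\|\le L$.*

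*Proof.* Put
$$\Psi_0(x)=\inf_{a\in\ell_2}\Big(\tfrac12|a|^2+R\|x-a\|\Big)=\min_{t\ge0}\Big(Rt+\tfrac12\sum_l(|x_l|-t)_+^2\Big).$$
This function is convex, measurable, and $R$-Lipschitz, and $\Psi_0(x)\ge2L\|x\|-2L^2$. The infimum is attained at some $a$, and $\|x-a\|\le\Psi_0(x)/R$. Testing with $a+se_l$ gives
$$\Psi_0(x+se_l)\le\Psi_0(x)+sx_l+|s|\Psi_0(x)/R+s^2/2 .$$

Let $\Psi=\Psi_0*\nu$ with $\rho=1/R$, so that $|\Psi-\Psi_0|\le1$. Put $E=(1+\Psi(x))/R$. Integrating the last inequality yields $\|\nabla\Psi(x)-x\|\le E$. By (2.1),
$$\|\hat\xi+\hat\eta\|\ge\|x+\hat\eta\|-E.$$
By convexity,
$$\langle\xi+\eta,x\rangle\ge\Psi(x)-1-L\|x\|\ge RE/2-L^2-2 .$$
Multiply the first of these two inequalities by $R/2$ and add the second. □

**3. Equations without approximate solutions.** In this section we construct tame functions whose stationarity equations have no approximate solutions. The first step turns Lemma 2.2 into a family of switches.

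LEMMA 3.1. *There are a countable set $I$ and sparse uniformly tame families $\sigma_i,\tau_i:\ell_\infty(I)\to[0,1]$ $(i\in I)$ with the following properties:*

(i) *If $\sigma_i(r)>0$, then $\tau_i(r)=1$ and $r_i<2$.*

(ii) *For each $r\ge0$ there is $i$ such that either $\sigma_i(r)=1$ or $\sigma_i(r)=0<r_i$.*

*Proof.* Take an integer $J>1/\delta_0$ and $I=\mathbb N\times\{1,\dots,J\}$. With $[t]=\min\{t_+,1\}$, put
$$z_k(r)=\frac1J\sum_{j=1}^J[r_{kj}],\qquad s_{kj}(r)=\min\big\{[JS_k(z(r))-j+1],\ [2-r_{kj}]\big\}.$$
The $s_i$ are measurable and have a common Lipschitz constant. At most $mJ$ of them are nonzero at any point.

We claim that they have property (ii). Suppose not. Then, for some $r\ge0$, all $s_i(r)<1$, and $r_i=0$ whenever $s_i(r)=0$. Write $z=z(r)$. If $j\le JS_k(z)$, then $[2-r_{kj}]<1$, so $[r_{kj}]=1$. If $j\ge JS_k(z)+1$, then $s_{kj}(r)=0$, so $r_{kj}=0$. Hence $\|z-S(z)\|\le1/J<\delta_0$, contrary to Lemma 2.2.

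Let $\tilde s_i$ be given by Lemma 2.1 with $\eta=1/4$. Then $\tau_i=\theta(4\tilde s_i)$ and $\sigma_i=\theta(4\tilde s_i-1)$ have the required properties. □

THEOREM 3.2. *Let $\Gamma\subset(0,\infty)^2$ be compact. There are $\delta>0$ and a bounded tame function $b$ on $\ell_\infty\times\ell_\infty$ such that*
$$\max\big\{\|x-\alpha\nabla_xb(x,y)\|,\ \|y+\gamma\nabla_yb(x,y)\|\big\}\ge\delta$$
*for all $x,y\in\ell_\infty$ and all $(\alpha,\gamma)\in\Gamma$.*

*Proof.* We first construct $\varepsilon>0$ and a bounded tame function $\beta(p,w)$ such that
$$\max\big\{\|w+\nabla_p\beta\|,\ \|p+\nabla_w\beta\|\big\}\ge\varepsilon\quad\text{everywhere}.\tag{3.1}$$

Apply Lemma 2.1 to the $S_l$ with $\eta=\delta_0$. This gives a sparse uniformly tame family $T_l\ge0$ with
$$\sum_lT_l\le1,\qquad\|w-T(w)\|\ge2\delta_0\quad\forall\,w.\tag{3.2}$$
Take $I,\sigma_i,\tau_i$ from Lemma 3.1. By sparseness there is $M$ with $3\sum_j|D_i\sigma_j(r)|\le M$ for all $i$ and $r$. Choose a finite set $P\subset[-M,M]$, with $N$ elements, such that every point of $[-M,M]$ is within $\delta_0$ of $P$.

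Let $V$ be obtained from $p\mapsto\min\{\|p\|,4\}$ by Lemma 2.1 with $\eta=1/N$. Then $V$ is $1$-Lipschitz and vanishes where $\|p\|\le1/(4N)$.

Our variables are $p,w\in\ell_\infty(I\times P\times\mathbb N)$, with blocks $p_{ik},w_{ik}\in\ell_\infty(\mathbb N)$. Define
$$r_i=\sum_{k\in P}V(p_{ik}),\qquad g_i=\sum_{k\in P}kV(p_{ik}),\qquad h_i=\sum_{k\in P}\sum_l\kappa(p_{ikl})T_l(w_{ik}),$$
$$\beta(p,w)=\sum_{i\in I}\big(\tau_i(r)g_i-\sigma_i(r)h_i\big).$$

The map $p\mapsto r$ is Lipschitz, and $r_i$ depends only on the blocks with index $i$. Hence $q\mapsto r(p+q)-r(p)$ is a smooth map between the $\ell_2$ spaces, with derivatives bounded independently of $p$. So $\beta$ is the sum of a sparse, uniformly bounded, uniformly tame family. Its partial derivatives satisfy
$$\frac{\partial\beta}{\partial w_{ikl}}=0\quad\text{if }\sigma_i(r)=0,$$
$$\frac{\partial\beta}{\partial p_{ikl}}=(k\tau_i(r)-\mu_i)D_lV(p_{ik})-\sigma_i(r)\kappa'(p_{ikl})T_l(w_{ik}),\tag{3.3}$$
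where
$$\mu_i=\sum_j\big(D_i\sigma_j(r)h_j-D_i\tau_j(r)g_j\big).$$

Let $\varepsilon=\min\{\delta_0,1/(4N)\}$ and suppose that (3.1) fails at $(p,w)$. We examine each $j\in I$.

- If $\sigma_j(r)=0$, then $\|p_{jk}\|<\varepsilon$ for all $k$, so $r_j=g_j=0$. Also $\nabla\sigma_j(r)=0$, since $\sigma_j$ is minimal at $r$.
- If $\sigma_j(r)>0$, then $\tau_j(r)=1$, so $\nabla\tau_j(r)=0$. Also $r_j<2$, which gives $\sum_k\|p_{jk}\|<3$ and hence $|h_j|\le3$.

It follows that $|\mu_i|\le M$ for every $i$. The first case also excludes the second alternative in Lemma 3.1(ii). So $\sigma_i(r)=\tau_i(r)=1$ for some $i$, and $\kappa'(p_{ikl})=1$ for this $i$.

Choose $k\in P$ with $|k-\mu_i|\le\delta_0$. Then (3.3) gives $\|w_{ik}-T(w_{ik})\|<\varepsilon+\delta_0\le2\delta_0$, contrary to (3.2). This proves (3.1).

Now put $b_1(x,y)=\beta(p,w)$, where $p=(y-x)/\sqrt2$ and $w=(y+x)/\sqrt2$. If $U=w+\nabla_p\beta$ and $W=p+\nabla_w\beta$, then
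$$x-\nabla_xb_1=(U-W)/\sqrt2,\qquad y+\nabla_yb_1=(U+W)/\sqrt2 .$$
So $b_1$ proves the theorem for $\Gamma=\{(1,1)\}$.

The function $b_1(x/\sqrt{\alpha_0},y/\sqrt{\gamma_0})$ then proves it for $\Gamma=\{(\alpha_0,\gamma_0)\}$. Since its gradient is bounded, it also works on a neighborhood of that point. Cover $\Gamma$ by finitely many such neighborhoods and add the corresponding functions, each in its own set of coordinates. □

The next theorem says that approximate critical points cannot be continued along a real parameter.

THEOREM 3.3. *There are bounded tame functions $f$ and $\psi$ on $\mathbb R\times\ell_\infty$, with $0\le\psi\le1$, that have the following properties:*

(i) *$\psi(t,\cdot)=0$ for $t\le0$ and $\psi(t,\cdot)=1$ for $t\ge1$. On each of these half-lines $f$ does not depend on $t$.*

(ii) *If $\|y+\nabla_yf(t,y)\|<1/10$, then $\psi(t,y)\in\{0,1\}$.*

*Proof.* Let $\delta=1/10$, and number the coordinates $0,1,2,\dots$. Call $y$ *critical* for $f$ if $\|y+\nabla f(y)\|<\delta$. Call a pair $(f,\psi)$ of bounded tame functions of $y$ *admissible* if $0\le\psi\le1$ and $\psi\in\{0,1\}$ at every critical point. We shall join a pair $(f,0)$ to a pair $(f',1)$ through admissible pairs.

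We use the following *switch*. Suppose that $(f,\psi)$ is admissible, that $\psi'=\psi$ at the critical points of $f$, and that $\nabla f'=\nabla f$ wherever $0<\psi'<1$. Interpolate linearly from $\psi$ to $\psi'$, and then from $f$ to $f'$. All intermediate pairs are admissible.

For a point or segment $E$, Lemma 2.1 gives uniformly tame cutoffs $\chi_E$ and $\chi_E'$ with values in $[0,1]$. They equal $1$ where $d(y,E)\le\delta$ and $d(y,E)\le3\delta$, respectively. They vanish where $d(y,E)\ge2\delta$ and $d(y,E)\ge4\delta$, respectively. For points we use translates of two fixed cutoffs.

A *piece* is a pair $(E,u)$ such that every critical point of $u$ within $2\delta$ of $E$ is within $\delta$ of $E$. Consider pieces whose sets are at mutual distance at least $1$ and whose functions are uniformly bounded and uniformly tame. They define the admissible pair
$$f=\sum\chi_E'u,\qquad\psi=\sum\chi_E .$$

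Choose a smooth $g$ with $g(s)=|s-3|-1$ for $|s-3|\ge1/2$ and $-1\le g\le-1/2$ elsewhere. For $j\ge1$ and $\lambda\in[0,2]$ put
$$u_{j,\lambda}(y)=\int_0^{\kappa(y_j)}(g(s)+\lambda-s)\,ds .$$
When $|y_j|\le5$, the vector $y+\nabla u_{j,\lambda}(y)$ is $y$ with its $j$th coordinate replaced by $g(y_j)+\lambda$. Hence the following are pieces:
$$R_j(\lambda)=([2e_j,4e_j],u_{j,\lambda}),\qquad P_j=(\{2e_j\},u_{j,0}),\qquad W(c)=\Big(\{c\},-\sum_lc_l\kappa(y_l)\Big).$$
Here $c$ has at most two nonzero coordinates and $\|c\|\le4$.

Near its segment, $R_j(2)$ has no critical point, and the critical points of $R_j(0)$ are within $\delta$ of $2e_j$ or $4e_j$. Within $2\delta$ of $4e_j$, the functions of $R_j(0)$ and $W(4e_j)$ have the same gradient. We now proceed in five steps, with $j$ running over all $j\ge1$.

1. Start with the function $f$ of the pieces $R_j(2)$ and with $\psi=0$. Switch to the pair defined by these pieces, and decrease $\lambda$ from $2$ to $0$.
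2. Switch to the pair defined by the pieces $P_j$ and $W(4e_j)$.
3. Replace $W(4e_j)$ by $W(4(1-s)e_j+4se_{j-1})$, and let $s$ run from $0$ to $1$. The moving points stay at distance at least $2$ from each other and at least $1$ from every $2e_k$. We arrive at the pieces $P_j$, $W(4e_j)$, and the extra piece $W(4e_0)$.
4. Keeping $W(4e_0)$, reverse step 2, and then increase $\lambda$ to $2$.
5. Switch to the pair $(-4\kappa(y_0),\chi_{\{4e_0\}})$. All critical points of $-4\kappa(y_0)$ lie within $\delta$ of $4e_0$, so we may switch to $(-4\kappa(y_0),1)$.

Run these finitely many paths consecutively over $0\le t\le1$, with smooth parametrizations that are constant near their endpoints. The sums involved are sparse and uniformly tame in $(t,y)$, so the resulting functions are tame. □

We now combine the two constructions. Assume (H), fix $v_i\in\operatorname{int}K_i$, and put
$$B_i=\{y^*\in K_i^+:\langle y^*,v_i\rangle=1\}.$$
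Each $B_i$ is nonempty and weak\* compact, and $\inf_{y^*\in B_i}\langle y^*,a\rangle>0$ for every $a\in\operatorname{int}K_i$.

THEOREM 3.4. *Suppose that $C_1$ is not compact and that no $y^*\ne0$ satisfies* (1.2). *Then there are $\delta>0$, nonempty countable sets $I_i$, and a map $\Theta:\prod_i\ell_\infty(I_i)\to Y$ with the following properties:*

(i) *$I_i$ is a singleton whenever $C_i$ is compact.*

(ii) *$\Theta$ is a finite sum of tame functions multiplied by vectors of $Y$.*

(iii) *For all $u$ and all $y_i^*\in B_i$,*
$$\max_i\|u_i+\nabla_{u_i}(y_i^*\circ\Theta)(u)\|\ge\delta .\tag{3.4}$$

*Proof.* Every $y^*\in B_1$ violates (1.2) for some player $j\neq1$, and $K_j$ is the closure of its interior. By compactness, $B_1$ is covered by finitely many weak\* open sets $O_k$. Each is attached to a player $j(k)\ne1$ and is of one of two types:

(a) $C_{j(k)}$ is not compact, $a_k\in\operatorname{int}K_{j(k)}$, and $O_k=\{y^*:\langle y^*,a_k\rangle<-1\}$.

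(b) $C_{j(k)}$ is compact, $a_k,a_k'\in\operatorname{int}K_{j(k)}$, and $O_k=\{y^*:\langle y^*,a_k\rangle>2,\ \langle y^*,a_k'\rangle<-2\}$.

For each $k$ of type (a), give player 1 a new variable $x^k\in\ell_\infty$ and player $j(k)$ a new variable $y^k\in\ell_\infty$. Take $b_k$ from Theorem 3.2, for a compact set $\Gamma\subset(0,\infty)^2$ containing all pairs
$$(-\langle y^*,a_k\rangle,\langle z^*,a_k\rangle),\qquad y^*\in B_1\cap O_k,\quad z^*\in B_{j(k)}.$$

A player with a compact set has only one coordinate and cannot carry several copies of a construction. Instead, we use coordinates of player 1 to measure the multiplier $y_1^*$.

Let $J$ be the set of players with compact sets. For $j\in J$, call the coordinate of that player $t_j$, and give player 1 a new variable $z^j\in\ell_\infty$. For each $k$ of type (b), give player 1 two real variables $s_k,s_k'$, and let $s$ be the vector of all of these. Any player still without a coordinate receives one unused coordinate.

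For $y^*\in B_1$, let $\sigma(y^*)$ be the vector with entries $\langle y^*,a_k\rangle$ and $\langle y^*,a_k'\rangle$, where $k$ is of type (b). Choose a smooth compactly supported $\omega\ge0$ that equals $1$ within distance $1$ of $\sigma(B_1)$. For $j\in J$ put
$$w_j(\sigma)=\omega(\sigma)\sum_{k:\,j(k)=j}\theta(\sigma_k)\theta(-\sigma_k')(\sigma_ka_k'-\sigma_k'a_k).$$
Every summand lies in $K_j$, and
$$\langle y^*,w_j(\sigma(y^*))\rangle=0\qquad\forall\,y^*\in B_1.\tag{3.5}$$

Take $f,\psi$ from Theorem 3.3 and a smooth compactly supported $\chi\ge0$ equal to $1$ on $[-1,2]$. The function
$$g(t,z)=\int_0^t\chi(\tau)(2\psi(\tau,z)-1)\,d\tau$$
is bounded and tame. For large constants $\Lambda$ and $M$, define
$$\Theta=\sum_{k\text{ of type (a)}}b_k(x^k,y^k)a_k+\sum_{j\in J}\Big(f(t_j,z^j)v_1+\Lambda g(t_j,z^j)w_j(s/M)\Big)-M\sum_{k\text{ of type (b)}}(s_ka_k+s_k'a_k').$$

Let $\delta\le1/20$ be smaller than the constants that Theorem 3.2 gives for the $b_k$. Suppose that (3.4) fails, and choose $k$ with $y_1^*\in O_k$.

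If $k$ is of type (a), the variables $x^k,y^k$ occur in only one summand, and the corresponding coordinates in (3.4) contradict Theorem 3.2.

Let $k$ be of type (b), and put $j=j(k)$. Below, $c$ denotes constants independent of $\Lambda$, $M$, $u$, and the multipliers. The $s$-coordinates in (3.4) give
$$\|s-M\sigma(y_1^*)\|\le\delta+c\Lambda/M .$$
So $\|s/M-\sigma(y_1^*)\|\le2/M\le1$ when $M$ is large compared with $\Lambda$. By (3.5) and the definition of $O_k$,
$$|\langle y_1^*,w_j(s/M)\rangle|\le c/M,\qquad w_j(s/M)\in a_k+a_k'+K_j .$$
In particular $\lambda:=\langle y_j^*,w_j(s/M)\rangle\ge c_0$, where $c_0>0$ depends only on the cover and the sets $B_i$.

The $z^j$-coordinates in (3.4) now give
$$\|z^j+\nabla_zf(t_j,z^j)\|\le\delta+c\Lambda/M<1/10,$$
again for $M$ large. Hence $\psi(t_j,z^j)\in\{0,1\}$.

Finally, the $t_j$-coordinate in (3.4) is
$$t_j+\langle y_j^*,v_1\rangle D_tf(t_j,z^j)+\Lambda\lambda\chi(t_j)\big(2\psi(t_j,z^j)-1\big).$$
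If $-1\le t_j\le2$, its modulus is at least $\Lambda c_0-2-c$. Otherwise the middle term vanishes and the last term is zero or has the sign of $t_j$, so the modulus exceeds $1$.

Fix $\Lambda$ with $\Lambda c_0-2-c\ge1$, and then $M$ as required above. This gives a contradiction in every case. □

**4. Optimality conditions for vector games.** We can now prove the characterization announced in section 1.

THEOREM 4.1. *Under* (H), *the following statements are equivalent:*

(i) *Every Lipschitz $\Phi:X\to Y$ has an $\varepsilon$-stationary point for every $\varepsilon>0$.*

(ii) *For every Lipschitz $\Phi:X\to Y$ with values in a finite-dimensional subspace and every $\varepsilon>0$, there are $x\in C$, $y_i^*\in K_i^+$ of norm one, and $x_i^*\in\partial_i(y_i^*\circ\Phi)(x)$ such that*
$$\sup_{a\in C_i}\langle x_i^*,x_i-a\rangle<\varepsilon\qquad(i=1,\dots,n).$$

(iii) *Either all the $C_i$ are compact, or some $y^*\ne0$ satisfies* (1.2).

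*If all the $X_i$ are Hilbert spaces, the equivalence remains true when* (i) *and* (ii) *are restricted to $C^\infty$ maps whose derivatives of each positive order are bounded.*

*Proof.* (i)⇒(ii). If $d(-x_i^*,N(C_i,x_i))<\varepsilon$, the supremum in (ii) is at most $\varepsilon\operatorname{diam}C_i$.

(ii)⇒(iii). Suppose that (iii) fails. We may assume that $C_1$ is not compact. Take $\Theta,\delta,I_i$ from Theorem 3.4. Let $L>0$ be a common Lipschitz constant of the functions $y^*\circ\Theta$ with $y^*\in\bigcup_iB_i$, and choose $R\ge2L$ with $R\delta/2-L^2-2\ge1$.

Let $Q_i:X_i\to\ell_\infty(I_i)$ satisfy (2.2) for $C_i$, and let $\Psi_i$ be given by Lemma 2.4. Define
$$\Phi(x)=\sum_i\Psi_i(Q_ix_i)v_i+\Theta(Q_1x_1,\dots,Q_nx_n).$$
This map is Lipschitz and takes values in a finite-dimensional subspace. In the Hilbert case each $Q_i$ is continuous into $\ell_2$, so tameness shows that $\Phi$ is $C^\infty$ with bounded derivatives.

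Let $x\in C$, $u_i=Q_ix_i$, $y_i^*\in B_i$, and $x_i^*\in\partial_i(y_i^*\circ\Phi)(x)$. By the sum and chain rules and (2.1), $x_i^*=(Q_i')^*(\xi_i+\eta_i)$, where
$$\xi_i\in\partial\Psi_i(u_i),\qquad\|\eta_i\|\le L,\qquad\hat\eta_i=\nabla_{u_i}(y_i^*\circ\Theta)(u).$$
Testing with the points of $C_i$ that are mapped to $\pm Re_l$, and using (2.3), we get
$$\sup_{a\in C_i}\langle x_i^*,x_i-a\rangle\ge R\|\hat\xi_i+\hat\eta_i\|+\langle\xi_i+\eta_i,u_i\rangle\ge\frac R2\|u_i+\hat\eta_i\|-L^2-2 .$$
By (3.4), the right-hand side is at least $1$ for some $i$.

Choose $\rho>0$ such that each $K_i$ contains the ball of radius $\rho$ about $v_i$. Every unit vector of $K_i^+$ is an element of $B_i$ multiplied by a number at least $\rho$. So (ii) fails for $\varepsilon=\rho$.

(iii)⇒(i). We first record a selection argument. Let $G(x)\subset X^*$ be nonempty, convex, and weak\* compact, and suppose that its support function $\sigma(x,h)$ is jointly upper semicontinuous. Suppose that
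$$d(0,G(x)+N(C,x))\ge\varepsilon\qquad\forall\,x\in C.\tag{4.1}$$
By weak\* separation, each $x\in C$ has a tangent direction $h$ with $\|h\|<1$ and $\sigma(x,h)<-\varepsilon/2$. By density we may take $h=\lambda(a-x)$ with $\lambda>0$ and $a\in C$. Both inequalities persist for $\lambda(a-x')$ at all $x'$ near $x$.

Take a locally finite, locally Lipschitz partition of unity on $X$ subordinate to these neighborhoods and $X\setminus C$. It gives a locally Lipschitz field
$$V(x)=\sum_\alpha\rho_\alpha(x)\lambda_\alpha(a_\alpha-x),\qquad\|V\|\le1,\qquad\sigma(x,V(x))\le-\varepsilon/2\ \text{ on }C.\tag{4.2}$$

Suppose that all the $C_i$ are compact. Fix any unit vectors $y_i^*\in K_i^+$ and put $G(x)=\prod_i\partial_i(y_i^*\circ\Phi)(x)$. If (4.1) held, then on $C$ we would have $V(x)=\lambda(x)(a(x)-x)$ with a continuous map $a:C\to C$. Schauder's theorem would give a zero of $V$ in $C$, contrary to (4.2). So (4.1) fails, which gives (1.1).

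Now let $y^*$ satisfy (1.2), with $\|y^*\|=1$, and put $\phi=y^*\circ\Phi$. Write $C=C'\times C''$, where $C''$ collects the players with $y^*\in K_i^+$. Then $C'$ is compact, and its players can use the multiplier $-y^*$. We regard an empty product as a point. Put
$$G(x)=\{(-\xi,\zeta):(\xi,\zeta)\in\partial\phi(x)\}.$$
Suppose that (4.1) holds, and write $V=(V',V'')$. Fix $T>0$ and $(p_0,q_0)\in C'\times C''$. The set $\mathcal P$ of $1$-Lipschitz paths $[0,T]\to C'$ is compact and convex. For $p\in\mathcal P$, solve successively
$$\dot q=V''(p,q),\quad q(0)=q_0;\qquad\qquad \dot{\bar p}=-V'(\bar p,q),\quad\bar p(T)=p_0 .$$

The solutions exist on $[0,T]$, are unique, and depend continuously on $p$, because $V$ is bounded and locally Lipschitz. By the form of $V$, each $q(t)$ is a convex combination of $q_0$ and points of $C''$. The same argument in reversed time gives $\bar p\in\mathcal P$.

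By Schauder's theorem, $\bar p=p$ for some $p$. Along the path $(p,q)$ in $C$ we have, almost everywhere,
$$\frac d{dt}\phi(p,q)\le\phi^\circ\big((p,q);(-V',V'')\big)=\sigma\big((p,q),V(p,q)\big)\le-\varepsilon/2 .$$
Since $\phi$ is bounded on $C$, this is impossible for large $T$. So (4.1) fails, and (1.1) follows. □

COROLLARY 4.2. *Let $C_1,\dots,C_n$ be as in* (H).

(i) *Let $n=2$. For every Lipschitz $\phi:X\to\mathbb R$ and every $\varepsilon>0$ there are $x\in C$ and $(x_1^*,x_2^*)\in\partial\phi(x)$ with*
$$d(-x_1^*,N(C_1,x_1))+d(x_2^*,N(C_2,x_2))<\varepsilon$$
*if and only if at least one of $C_1,C_2$ is compact.*

(ii) *Let $n\ge2$. Every game on $C$ with Lipschitz scalar costs has $\varepsilon$-stationary points for all $\varepsilon>0$ if and only if all the $C_i$ are compact.*

(iii) *If no $C_i$ is compact and the $K_i$ are as in* (H), *then Theorem* 4.1(i) *holds if and only if $0\notin\operatorname{int}K_1+\dots+\operatorname{int}K_n$.*

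*Proof.* For (i), take $Y=\mathbb R$, $K_1=\mathbb R_+$, and $K_2=-\mathbb R_+$. The last part of the preceding proof supplies a single subgradient for both players. For (ii), take $Y=\mathbb R^n$ and $K_i=\{y:y_i\ge0\}$. For (iii), separate $0$ from the open convex cone $\sum_i\operatorname{int}K_i$. □

*Example.* Condition (1.2) cannot be checked on pairs of players. In $Y=\mathbb R^2$, take three unit vectors with sum zero, and let $K_1,K_2,K_3$ be the sectors of opening $30^\circ$ centered on them. The dual sectors have opening $150^\circ$. Any two of them share a nonzero vector, but all three do not. On Hilbert balls, any two of these players therefore always have approximately stationary points. For the three together there is a smooth objective with no $\varepsilon$-stationary point for some $\varepsilon>0$.

*Remark.* Theorem 4.1 concerns the multiplier rule only. Unlike Theorem A, it does not assert approximate Pareto optimality, and it requires convex constraint sets and cones with interior.

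**5. Application to separation.** Let $A$ be a closed set and $D$ a disjoint bounded closed convex set at positive distance from $A$. By [18, Corollary 3.3], some normal to $A$ at a point $a$ separates $a$ from $D$. If $A$ is convex, that normal separates all of $A$ from $D$. It is natural to ask whether a normal can separate a prescribed convex part of a nonconvex set $A$ from $D$. For separating functions and a compact part, this is answered by the mean value inequality of Clarke and Ledyaev [7]; see also [12]. We show that it fails for every noncompact part.

THEOREM 5.1. *A nonempty bounded closed convex subset $C$ of a Banach space $X$ is compact if and only if it has the following property. Whenever $D\subset X$ is nonempty, bounded, closed, and convex, and $f$ is Lipschitz on bounded sets with $\sup_Cf<\inf_Df$, there are $z\in X$ and $z^*\in\partial f(z)$ with $\sup_Cz^*<\inf_Dz^*$.*

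*If $C$ is not compact, there are moreover a closed set $A\supset C$ and a bounded closed convex set $D$ with $d(A,D)>0$ such that $\sup_Ca^*>\inf_Da^*$ for all $a\in A$ and all nonzero $a^*\in N_c(A,a)$.*

*Proof.* Let $C$ be compact. We recall the argument of [7]. Suppose that no subgradient separates, and let $0<\eta<\inf_Df-\sup_Cf$. The minimax theorem and a partition of unity give locally Lipschitz maps $c:X\to C$ and $d:X\to D$ with $f^\circ(z;d(z)-c(z))<\eta$. By Schauder's theorem, some solution of $\dot z=d(z)-c(z)$ satisfies $z(0)=\int_0^1c(z(t))\,dt\in C$. Then $z(1)\in D$ and $f(z(1))\le f(z(0))+\eta$, a contradiction.

Now let $C$ be noncompact. Take $b,\delta$ from Theorem 3.2 for $\Gamma=\{(1,1)\}$, and let $L>0$ be a Lipschitz constant of $b$. Put $\alpha=4\sup|b|+8$, and choose $R\ge2L$ with $R\delta/2-2L^2-4>\alpha$. With $\Psi$ from Lemma 2.4, set
$$F(u,v)=\Psi(v)-\Psi(u)+b(u,v).$$
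Applying (2.3) in each variable gives
$$R\|\hat\xi\|+R\|\hat\zeta\|-\langle\xi,u\rangle+\langle\zeta,v\rangle>\alpha\qquad\forall\,(\xi,\zeta)\in\partial F(u,v).\tag{5.1}$$

Translate so that $c_0=0$ in Lemma 2.3. Split the points $c_k$ with $k\ge2$ into four infinite sequences $p_l^\pm$ and $q_l^\pm$. Differences of the corresponding functionals define bounded operators $P_1,P_2:X\to\ell_\infty$ with
$$P_1p_l^\pm=P_2q_l^\pm=\pm e_l,\qquad P_1q_l^\pm=P_2p_l^\pm=P_1c_1=P_2c_1=0 .$$
For $N>0$ put $D=N(c_1+\overline{\operatorname{co}}\{q_l^\pm\})$ and $f(z)=F(u,v)+\alpha t$, where
$$t=\tanh(\langle x_1^*,z\rangle/N),\qquad u=3R\exp(t)P_1z,\qquad v=3R\exp(-t)P_2z/N .$$

On $D$ we have $u=0$ and $t>3/4$. If $N$ is large, then on $C$ we have $t\le1/4$ and $\Psi(v)\le2$. Therefore
$$\sup_Cf\le2+\sup|b|+\alpha/4<-1-\sup|b|+3\alpha/4\le\inf_Df .$$

Let $z^*\in\partial f(z)$. By the chain rule, there is $(\xi,\zeta)\in\partial F(u,v)$ such that, for $h=N(c_1+q_k^\pm)-p_l^\pm$ with independent signs,
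$$\langle z^*,h\rangle=(1-t^2)\big(\alpha+\langle\xi,u\rangle-\langle\zeta,v\rangle\big)\pm3R\exp(-t)\hat\zeta_k\mp3R\exp(t)\hat\xi_l .$$
These vectors $h$ lie in $D-C$. Since $3\exp(\pm t)>1$ and $0<1-t^2\le1$, (5.1) shows that $\langle z^*,h\rangle<0$ for suitable indices and signs. Thus $\sup_Cz^*>\inf_Dz^*$ for every subgradient of $f$. In particular, $0\notin\partial f(z)$ for all $z$.

Finally, let $A=\{f\le\gamma\}$, where $\sup_Cf<\gamma<\inf_Df$. Then $A\supset C$, and $d(A,D)>0$ because $f$ is Lipschitz on bounded sets. By [6, Corollary 1 to Theorem 2.4.7], $N_c(A,a)\subset\mathbb R_+\partial f(a)$ for all $a\in A$. □
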